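# Asymptotic Results for MRR1 using PRESS with Arbitrary Bounded Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model robust regression (MRR1) mixes two fits with a weight chosen by leave-one-out cross validation (PRESS). For i.i.d. data with bounded responses and arbitrary bounded fits, we determine the worst-case regret of this weight in probability, up to logarithmic factors. Regret is measured by the test error of the leave-one-out fits, against the best weight for the observed sample.

Let $W(k)$ be the variance that the fits and their products carry in interactions among $k$ or more observations. The rate is $n^{-1}+\max_k\min\{k/n,(kW(k)/n)^{1/2}\}$, and it is sharp under every nonincreasing bound on $W$ with values in $[n^{-2},1]$. In particular, MRR1 with a regular parametric fit and any bounded infinite bagged ensemble, such as a random forest, has $L^2$ error at most $O_p(n^{-1/2}\log^3n)$ above that of the better fit. The regret bound is false with two free weights.

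The main tool is a self-normalized inequality for leave-one-out sums. Its proof uses the recently established asymptotic Gotsman–Linial bound.

### Part 1a Upper Bounds for MRR1 using PRESS

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, have common law $P$ and mean function $\theta(x)=E(Y\mid X=x)$. MRR1 combines a parametric fit $\hat f$ and a nonparametric fit $\hat g$ into $\hat\theta_\lambda=\lambda\hat f+(1-\lambda)\hat g$. A superscript $(i)$ marks a fit computed without $Z_i$. The criterion of Allen (1971), and the test error that it tracks, are

$$\mathrm{PRESS}(\lambda)=\sum_i\big(Y_i-\hat\theta^{(i)}_\lambda(X_i)\big)^2,\qquad L(\lambda)=\frac1n\sum_i\|\hat\theta^{(i)}_\lambda-\theta\|^2 .$$

Here $\|\cdot\|$ is the $L^2$ norm for the law of $X$. We write $P\psi$ for the integral of $\psi$ over a new pair $z=(x,y)$, with the data held fixed.

Both criteria are quadratic in $\lambda$. Put $u_i=\hat f^{(i)}-\hat g^{(i)}$ and

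$$\hat b=\frac1n\sum_i\big(Y_i-\hat g^{(i)}(X_i)\big)u_i(X_i),\qquad \hat D=\frac1n\sum_iu_i(X_i)^2,$$

$$b=\frac1n\sum_iP\big[(y-\hat g^{(i)})u_i\big],\qquad D=\frac1n\sum_i\|u_i\|^2 .$$

Apart from terms free of $\lambda$, $\mathrm{PRESS}(\lambda)/n=\lambda^2\hat D-2\lambda\hat b$ and $L(\lambda)=\lambda^2D-2\lambda b$. Let $\hat\lambda^P$ and $\lambda^*$ be minimizers over $[0,1]$. When the denominators are positive, they are $\hat b/\hat D$ and $b/D$, truncated to $[0,1]$. We study the regret

$$\Delta=L(\hat\lambda^P)-L(\lambda^*). \tag{1.A.1}$$

Starnes (1999, Part 3b), building on Burman and Chaudhuri (1992), studied $\hat\lambda^P$ for kernel-type smoothers with rate $\gamma_n$, measuring error at the design points. Under a correct model he obtained the error $O_p(n^{-1/2}+\gamma_nn^{-1/4}+\gamma_n^2)$. He attributed the extra terms to the effect of deleting an observation on the fit at its own design point. We ask which property of a general fitting method actually governs PRESS.

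For linear fits, Li (1987) and Hansen and Racine (2012) prove asymptotic optimality of leave-one-out choices, and Bellec (2018) obtains sharp remainders for a penalized $C_p$ rule. The bounds of van der Vaart, Dudoit and van der Laan (2006) allow arbitrary fits but need large validation sets, which excludes PRESS. For nonlinear fits, PRESS is usually analyzed through stability (Kearns and Ron (1999), Kale, Kumar and Vassilvitskii (2011), Bayle et al. (2020)). Bayle, Janson and Mackey (2025) show that the relative stability needed to compare two close fits can fail even in simple cases.

Our main bound uses two conditions.

**A1.** The pairs $Z_1,\dots,Z_n$, $n\ge3$, are i.i.d. with $|Y|\le1$. The covariate space is arbitrary, and $P$ may change with $n$.

**A2.** The fits $\hat f^{(i)}(x)$ and $\hat g^{(i)}(x)$ are measurable functions of $x$ and $(Z_j)_{j\ne i}$, with values in $[-1,1]$.

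Any other common bound is handled by rescaling. The letters $C$ and $c$ denote positive absolute constants unless stated otherwise. Set $e=|\hat b-b|+|\hat D-D|$ and $S=D+\hat D$.

**Lemma 1.a.1:** If $e\le a_1S^{1/2}+a_2$ with $a_1,a_2\ge0$, then

$$\max\{\Delta,\ S(\hat\lambda^P-\lambda^*)^2\}\le4a_1^2+4a_2 .$$

Lemma 1.a.1 shows where the difficulty lies. A variance calculation compares $e$ with $(ES)^{1/2}$, whereas we need the observed $S^{1/2}$. For a general method, $S$ can be far below its mean, and it depends on the same data as $e$. We will assume no lower bound on it.

Call $\psi=(\psi_1,\dots,\psi_n)$ a *leave-one-out family* if $\psi_i(z)$ is a function of $z$ and $(Z_j)_{j\ne i}$. For fixed $z$, take its Hoeffding decomposition (see Efron and Stein (1981)),

$$\psi_i(z)=\sum_{A\subseteq\{1,\dots,n\}\setminus\{i\}}\psi_{i,A}(z).$$

The term $\psi_{i,A}$ has order $|A|$. It depends only on $(Z_j)_{j\in A}$ and integrates to zero in each of those variables. For $k\ge1$ define

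$$W_\psi(k)=\frac1n\sum_i\sum_{|A|\ge k}E\,P\psi_{i,A}^2 .$$

Let $W$ be the sum of $W_\psi$ over the five families $\hat f^{(i)}$, $\hat g^{(i)}$, $(\hat f^{(i)})^2$, $\hat f^{(i)}\hat g^{(i)}$ and $(\hat g^{(i)})^2$. These are the terms that occur in the squared loss. Our rate is

$$r_n=r_n(W)=\max\left\{\frac{\log n}n,\ \max_{1\le k\le n}\min\left(\frac kn,\sqrt{\frac{kW(k)}n}\right)\right\}. \tag{1.A.2}$$

We use one deep external result, the Boolean noise sensitivity corollary in the preprint of OpenAI (2026). It follows from the asymptotic Gotsman–Linial bound proved there. Its Gaussian predecessor is due to Kane (2011).

Let $\sigma$ be uniform on $\{-1,1\}^n$. Form $\sigma'$ by replacing each coordinate, independently with probability $\eta\in(0,1]$, by a new uniform sign. The result states that for every real polynomial $p$ of degree at most $d$, with $\operatorname{sgn}0=1$,

$$\Pr\{\operatorname{sgn}p(\sigma)\ne\operatorname{sgn}p(\sigma')\}\le8d\sqrt\eta. \tag{1.A.3}$$

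Below, $|\cdot|$ is Euclidean length, and $\angle_r(v,v')$ is the angle between the vectors $(r,v)$ and $(r,v')$.

**Lemma 1.a.2:** Let $p$ be a vector of polynomials of degree at most $d$. For $r>0$ and integers $1\le\ell\le d$,

$$E\,\angle_r\big(p(\sigma),p(\sigma')\big)\le C\sqrt{\eta d\ell}+2^{1-\ell}(E|p|^2)^{1/2}/r .$$

**Lemma 1.a.3:** Let $h=(h_1,\dots,h_n)$, where $h_i$ has degree at most $d$ and does not involve $\sigma_i$. Put $M=\sum_i\sigma_ih_i$. For $r>0$ and integers $1\le\ell\le d$,

$$E\big[\,|M|\,1\{|h|\le r\}\big]\le Cr\sqrt{d\ell}\,\log n+Cn^{3/2}2^{-\ell}(E|h|^2)^{1/2}.$$

Lemma 1.a.3 is the central step. When $\ell$ is a suitable multiple of $\log n$, its last term is negligible in our applications. The sum $M$ is then controlled by the observed length of $h$, even though every $h_i$ may depend on all the other signs. For constant $h$ this is classical self-normalization (Efron (1969)).

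To carry the result over to the data, define

$$N(\psi)=\frac1n\sum_i\{\psi_i(Z_i)-P\psi_i\},\qquad V(\psi)=\frac1n\sum_i\{\psi_i(Z_i)^2+P\psi_i^2\}.$$

For $t\ge1$ write $\varepsilon=t\,r_n^{1/2}\log^{5/2}n$.

**Lemma 1.a.4:** Assume A1 and A2. Let $\psi$ be a leave-one-out family with $|\psi_i|\le4$ and $W_\psi\le6W$. With probability at least $1-C/t$,

$$|N(\psi)|\le C\{\varepsilon V(\psi)^{1/2}+\varepsilon^2\}.$$

**Corollary 1.a.4:** Assume A1 and A2. With probability at least $1-C/t$,

$$|\hat D^{1/2}-D^{1/2}|\le C\varepsilon\qquad\text{and}\qquad e\le C(\varepsilon\hat D^{1/2}+\varepsilon^2).$$

The first inequality compares the two denominators. The second also bears on model comparison. PRESS estimates $L(1)-L(0)$ with error at most $2e$, so its accuracy improves as the observed distance between the fits shrinks. The proofs of these lemmas and of the next theorem are in Appendix 1a.

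**Theorem 1.A.1:** Assume A1 and A2. For every $t\ge1$, with probability at least $1-C/t$,

$$\Delta\le t^2r_n\log^5n\qquad\text{and}\qquad (D+\hat D)(\hat\lambda^P-\lambda^*)^2\le t^2r_n\log^5n .$$

Theorem 1.A.1 contains a stability bound as a special case. Suppose that replacing one training pair changes the fits at a new point by at most $\beta_n$ in root mean square. The Efron–Stein inequality gives $kW(k)\le Cn\beta_n^2$, so $r_n\le n^{-1}\log n+C\beta_n$.

The improvement comes from the minimum in (1.A.2). Up to logarithms, interactions of order $k$ cost at most $k/n$, however much instability they carry. Bagging gives a large class of examples.

**A3 (bagged fit).** A resample $I$, which includes any random seed, is drawn independently of the data and uses the index set $U$. For some $\rho\le\rho_0<1$, we have $\Pr(i\in U)=\rho$ for every $i$ and $\Pr(A\subseteq U)\le\rho^{|A|}$ for every $A$. An arbitrary base fit $a_I(x)\in[-1,1]$ is computed from $(Z_j)_{j\in U}$, and

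$$\hat g=E_I\,a_I,\qquad \hat g^{(i)}=E_I(a_I\mid i\notin U).$$

Thus $\hat g$ is the infinite ensemble and $\hat g^{(i)}$ is its out-of-bag fit. Subsampling $m\le\rho_0n$ points without replacement satisfies A3. So does the bootstrap with $m\le n$ draws and $\rho_0=3/4$, since multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). A nonrandom function satisfies A3 with $U$ empty.

**Lemma 1.a.5:** Assume A1, and let both fits satisfy A3. With $C$ depending only on $\rho_0$,

$$r_n\le\frac{C\log n}n,\qquad \sup_x\frac1n\sum_i\{\hat g^{(i)}(x)-\hat g(x)\}^2\le\frac Cn .$$

The second inequality is due to Soloff, Barber and Willett (2024). Used alone in the stability bound, it gives regret of order $n^{-1/2}$. The first inequality and Theorem 1.A.1 give $\Delta=O_p(n^{-1}\log^6n)$.

An ordinary parametric fit need not be bagged or truncated. The following condition suffices.

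**A4 (regular parametric fit).** There are nonrandom functions $f^*,\phi_1,\dots,\phi_p$ bounded by 1, with $p$ fixed, and a random vector $\hat\beta=O_p(n^{-1/2})$. The fits $\hat f$ and $\hat f^{(i)}$ equal $f^*+\hat\beta^T\phi+O_p(n^{-1})$, uniformly in $x$ and $i$.

Write $\delta_n=\|f^*-\theta\|$ for the misspecification and $\omega_n^2=n^{-1}\sum_i\|\hat g^{(i)}-\hat g\|^2$. Note that $\omega_n$ measures the effect of deletion at a new point.

**Theorem 1.A.2:** Assume A1, let $\hat f$ satisfy A4, and let the $\hat g^{(i)}$ satisfy A2. Compute $r_n$ for the pair $(f^*,\hat g)$. Then $\Delta=O_p(r_n\log^5n)$, and

$$\|\hat\theta_{\hat\lambda^P}-\theta\|\le\min_{0\le\lambda\le1}\|\hat\theta_\lambda-\theta\|+2\omega_n+O_p(r_n^{1/2}\log^{5/2}n).$$

If $\hat g$ also satisfies A3 with $\rho_0$ fixed, then

$$\|\hat\theta_{\hat\lambda^P}-\theta\|\le\min\{\delta_n,\|\hat g-\theta\|\}+O_p(n^{-1/2}\log^3n). \tag{1.A.4}$$

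Inequality (1.A.4) covers correct, nearly correct and incorrect models at once, with leading constant one. It needs no rate for $\hat g$, nor even consistency. The proof is in Appendix 1a.

As an example, suppose that $P$ is fixed, $X$ and $Y$ are bounded, and the monomials of degree at most three are linearly independent in $L^2$. Take $\hat f$ to be the least squares cubic. Condition A4 follows, after rescaling, from the central limit theorem and the usual deletion formula. Take $\hat g$ to be the infinite random forest of Breiman (2001), with any depth and splitting rule. Then

$$\|\hat\theta_{\hat\lambda^P}-\theta\|\le\begin{cases}O_p(n^{-1/2}\log^3n),&\text{if }\theta\text{ is cubic},\\[2pt] \|\hat g-\theta\|+O_p(n^{-1/2}\log^3n),&\text{in every case.}\end{cases}$$

### Part 1b Lower Bounds for MRR1 using PRESS

We next show that (1.A.2) is the correct worst-case rate. In every construction below, one fit equals $\theta$ exactly. The proofs are in Appendix 1b.

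**Theorem 1.B.1:** Let $n$ exceed an absolute constant, and let $w:\{1,\dots,n\}\to[n^{-2},1]$ be nonincreasing. There are a law and fits satisfying A1 and A2, symmetric in the data, with $\hat f=\theta$ and $W\le w$, such that with probability at least $1/16$,

$$\Delta\ge\begin{cases}c\,r_n(w),&\text{if }r_n(w)>n^{-1}\log n,\\ c/n,&\text{otherwise.}\end{cases}$$

In the first case, the example also satisfies $\sup_{i,x}|\hat g^{(i)}(x)-\hat g(x)|\le\|\hat g-\theta\|^2$, and $1-\hat\lambda^P\ge1/99$ on the same event.

Theorems 1.A.1 and 1.B.1 determine the worst-case regret over each class $\{W\le w\}$, up to logarithms. For instance, if $w(k)=\max(k^{-a},n^{-2})$ with $a>0$ fixed, then

$$r_n(w)\asymp\begin{cases}n^{-a/2},&0<a\le1,\\ n^{-a/(a+1)},&a\ge1.\end{cases}$$

The last theorem shows that neither the polynomial tail nor the restriction to one mixing parameter can be removed from Theorem 1.A.1. Put $K_n=(n/\log n)^{1/2}/20$.

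**Theorem 1.B.2:** For large $n$ there are examples satisfying A1 and A2 with the following properties.

a) For each $1\le t\le K_n^{1/2}$, some pair of fits has $r_n=n^{-1}\log n$ and $\Pr(\Delta\ge ct^2/n)\ge c/t$.

b) There are three fits, every pair of which has $r_n=n^{-1}\log n$, for which the convex combination minimizing PRESS has regret at least $c(n\log n)^{-1/2}$ with probability tending to one.

### Comments

For general fits, a small deletion effect at the deleted point is neither necessary nor sufficient for PRESS to work. If the base fits of an ensemble interpolate their resamples, then

$$\hat g(X_i)-\hat g^{(i)}(X_i)=\rho\{Y_i-\hat g^{(i)}(X_i)\}.$$

For the bootstrap with noisy responses this does not tend to zero, yet (1.A.4) holds. In the other direction, the nonlinear fit of Theorem 1.B.1 has a deletion effect no larger than its squared error, which is the relation used in Starnes (1999). With probability bounded below, MRR1 then gains only a constant factor from a correct model. The worst case is governed by the orders of interaction that carry the variance of the fit.

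The single weight of MRR1 is also special. With three fits, the data can select a combination whose fitted values nearly cancel while its cross validation errors do not. With two fits, the difference is always a multiple of $\hat f-\hat g$, and Lemma 1.a.4 controls that direction.

The results have several limits. They concern bounded responses, random design and error at new points. The lower bound is for each class $\{W\le w\}$, and a particular method may do better. Lemma 1.a.5 concerns infinite ensembles. The powers of $\log n$ are not shown to be optimal.

### Appendix 1a

**Proof of Lemma 1.a.1.** Put $\xi=|\hat\lambda^P-\lambda^*|$. Optimality on $[0,1]$ gives

$$\Delta\ge D\xi^2,\qquad \{\mathrm{PRESS}(\lambda^*)-\mathrm{PRESS}(\hat\lambda^P)\}/n\ge\hat D\xi^2 .$$

The derivative of $\mathrm{PRESS}/n-L$ is at most $2e$ in absolute value on $[0,1]$. Hence $Q=\Delta+\hat D\xi^2$ satisfies

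$$S\xi^2\le Q\le2e\xi\le2a_1Q^{1/2}+2a_2\le Q/2+2a_1^2+2a_2 .\qquad\square$$

**Proof of Lemma 1.a.2.** A hyperplane with standard Gaussian normal separates two vectors with probability equal to their angle divided by $\pi$ (Goemans and Williamson (1995)). Apply (1.A.3) for each fixed hyperplane. For a vector of polynomials of degree at most $\ell$, the expected angle is therefore at most $8\pi\ell\sqrt\eta$.

For degree $d$, put $\nu=\ell/(12d)$. If $\eta\ge\nu$, the claim is trivial because angles are at most $\pi$. Otherwise, generate $\sigma'$ in two stages. Choose a set $R$ containing each index independently with probability $\nu$, and replace each coordinate in $R$ with probability $\eta/\nu$.

Let $p_R$ retain the multilinear monomials of $p$ that have fewer than $\ell$ variables in $R$. By orthogonality,

$$E|p-p_R|^2\le\binom d\ell\nu^\ell E|p|^2\le4^{-\ell}E|p|^2 .$$

Given $R$ and the signs outside $R$, $p_R$ has degree less than $\ell$. Its expected angle is thus at most $8\pi\ell\sqrt{\eta/\nu}\le C\sqrt{\eta d\ell}$.

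Finally, $\angle_r(v,v')\le|v-v'|/r$, since $v\mapsto(r,v)/|(r,v)|$ has derivative of norm at most $1/r$. The triangle inequality, applied at $\sigma$ and at $\sigma'$, completes the proof. $\square$

**Proof of Lemma 1.a.3.** By scaling, take $r=1$. The polynomial $M$ has degree at most $2d$, and $|M|\le\sqrt n\,|h|$. By Lemma 1.a.2, the expected angles for both $h$ and $M$ are at most

$$\zeta(\eta)=C\sqrt{\eta d\ell}+C\sqrt n\,2^{-\ell}(E|h|^2)^{1/2}.$$

*Step 1: a stable set.* Draw $\alpha$ uniformly from $[\pi/4,\pi/3]$ and $\beta$ uniformly from $[0,\pi/4]$, independently of everything else. Expectations below include these draws. Let

$$F=\{\sigma:\ \arctan|h(\sigma)|\le\alpha,\ \ \arctan M(\sigma)>\beta\}.$$

Then $\{|h|\le1,\ M>1\}\subseteq F\subseteq\{|h|\le2,\ M>0\}$. Each of the two arctangents changes by at most the corresponding angle. Averaging over $\alpha$ and $\beta$ gives

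$$\Pr\{\text{exactly one of }\sigma,\sigma'\text{ lies in }F\}\le C\zeta(\eta). \tag{1.A.5}$$

The parallelogram spanned by $(1,v)$ and $(1,v')$ has area at least $|v-v'|$. Hence $|v-v'|\le5\angle_1(v,v')$ when $|v|,|v'|\le2$, and

$$E\big[\,|h(\sigma)-h(\sigma')|\ ;\ \sigma,\sigma'\in F\big]\le5\zeta(\eta). \tag{1.A.6}$$

*Step 2: reduction to boundary edges.* Let $\sigma^i$ be $\sigma$ with sign $i$ reversed, and put $H_\tau(\sigma)=\{i:|h_i(\sigma)|>\tau\}$. Since $h_i(\sigma)=h_i(\sigma^i)$, the contributions to $E[\sigma_ih_i1_F]$ cancel whenever both points lie in $F$. Therefore

$$E[M1_F]\le\int_0^2G(\tau)\,d\tau,\qquad G(\tau)=\sum_i\Pr\{\sigma\in F,\ \sigma^i\notin F,\ i\in H_\tau(\sigma)\}. \tag{1.A.7}$$

*Step 3: counting boundary edges.* Fix $0<s\le1$ and $\tau\in[s,2s]$. On $F$, the set $H_\tau$ has at most $m=4/s^2$ elements. Take $\eta=1/(2m)$, and let $J$ be the set of coordinates replaced in forming $\sigma'$.

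Give $\sigma$ the label $i$ if $\sigma\in F$ and $H_\tau(\sigma)\cap J=\{i\}$. Give it the label 0 if there is no such $i$. Call $\sigma$ *exposed* if it has a label $i\ne0$ and $\sigma^i\notin F$.

For fixed $\sigma\in F$ and $i\in H_\tau(\sigma)$, the label equals $i$ with probability at least $\eta(1-m\eta)=\eta/2$. Thus

$$\Pr\{\sigma\text{ is exposed}\}\ge\eta\,G(\tau)/2. \tag{1.A.8}$$

Now fix $\alpha$, $\beta$, $J$ and the signs outside $J$. The points $\sigma$ and $\sigma'$ are then independent and uniform on a subcube. Let $j$ be the most frequent label on this subcube, with frequency $q$.

Exposed points with labels other than $j$ have frequency at most $1-q$. If $j\ne0$, reversing sign $j$ maps the exposed points of label $j$ injectively to points of label 0 in the same subcube. They too have frequency at most $1-q$. Two independent points have different labels with probability at least $1-q$. Consequently

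$$\Pr\{\sigma\text{ is exposed}\}\le2\Pr\{\sigma\text{ and }\sigma'\text{ have different labels}\}. \tag{1.A.9}$$

If the labels differ, then either exactly one point lies in $F$, or both do and their sets $H_\tau\cap J$ differ. By (1.A.5) and symmetry, the last probability is at most

$$C\zeta(\eta)+2\sum_i\Pr\{\sigma\in F,\ i\in H_\tau(\sigma)\setminus H_\tau(\sigma'),\ i\in J\}.$$

The event $\{\sigma\in F,\ i\in H_\tau(\sigma)\setminus H_\tau(\sigma')\}$ does not involve $\sigma'_i$, because $h_i$ does not. It is therefore independent of $\{i\in J\}$, and the sum equals

$$\eta\,E\big[\#\{H_\tau(\sigma)\setminus H_\tau(\sigma')\}\ ;\ \sigma\in F\big].$$

By (1.A.5), the part of this expectation with $\sigma'\notin F$ is at most $Cm\zeta(\eta)$. Combining these bounds with (1.A.8) and (1.A.9) yields

$$G(\tau)\le Cm\zeta(\eta)+8E\big[\#\{H_\tau(\sigma)\setminus H_\tau(\sigma')\}\ ;\ \sigma,\sigma'\in F\big].$$

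*Step 4: summation.* For $\sigma\in F$, the Cauchy–Schwarz inequality gives

$$\int_s^{2s}\#\{H_\tau(\sigma)\setminus H_\tau(\sigma')\}\,d\tau\le\sum_{i\in H_s(\sigma)}|h_i(\sigma)-h_i(\sigma')|\le\sqrt m\,|h(\sigma)-h(\sigma')|.$$

Using (1.A.6) and $\eta=s^2/8$, we obtain

$$\int_s^{2s}G(\tau)\,d\tau\le\frac{C\zeta(s^2/8)}s\le C\sqrt{d\ell}+\frac{C\sqrt n\,2^{-\ell}(E|h|^2)^{1/2}}s .$$

Sum over $s=2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$. The remaining interval in (1.A.7) has length at most $1/n$ and contributes at most 1, since $G\le n$. Finally, $E[M_+1\{|h|\le1\}]\le1+E[M1_F]$. The same argument for $-h$ bounds the negative part. $\square$

**Proof of Lemma 1.a.4.** If $t>n$, then $\varepsilon\ge1$ and the claim follows from $|N(\psi)|\le8$. So assume $t\le n$.

Put $\ell=\lceil3\log_2n\rceil$ and $d=\max(\ell,\lceil nr_n\rceil)$, so that $d\le Cnr_n$. For $k>d$ we have $k/n>r_n$, and (1.A.2) forces $W(k)\le nr_n^2/k$. Write $\psi_i=p_i+q_i$, where $p_i$ collects the terms of order at most $d$.

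*High orders.* Here the usual variance calculation suffices. The variable $\psi_{i,A}(Z_i)-P\psi_{i,A}$ integrates to zero in each variable indexed by $A\cup\{i\}$. Such variables are orthogonal when their index sets differ, and at most $|A|+1$ of them share an index set. Therefore

$$EN(q)^2\le\frac1{n^2}\sum_i\sum_{|A|>d}(|A|+1)E\,P\psi_{i,A}^2=\frac1n\Big\{(d+1)W_\psi(d+1)+\sum_{d<k\le n}W_\psi(k)\Big\}\le Cr_n^2\log n .$$

Also $EV(q)=2W_\psi(d+1)\le12r_n$. By Markov's inequality, outside an event of probability $C/t^2$,

$$|N(q)|\le\varepsilon^2\qquad\text{and}\qquad V(q)\le\varepsilon^2. \tag{1.A.10}$$

*Low orders.* Let $Z'_1,\dots,Z'_n$ be an independent sample. With each $p_i$ still computed from the original sample, put

$$M=\sum_i\{p_i(Z_i)-p_i(Z_i')\},\qquad \tilde V=\sum_i\{p_i(Z_i)-p_i(Z_i')\}^2 .$$

Given the original sample, $M$ has mean $nN(p)$ and variance at most $nV(p)$, while $\tilde V$ has mean at most $2nV(p)$. Suppose that $nV(p)\le r^2$. With conditional probability at least $1-\frac14-\frac29>\frac12$, we then have $|M-nN(p)|\le2r$ and $\tilde V\le9r^2$. Hence, for $\Lambda>0$,

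$$\Pr\{n|N(p)|>(\Lambda+2)r,\ nV(p)\le r^2\}\le2\Pr\{|M|>\Lambda r,\ \tilde V\le9r^2\}. \tag{1.A.11}$$

Generate the two samples from independent draws $Z_i^+,Z_i^-$ of law $P$ and uniform signs, by setting $Z_i=Z_i^{\sigma_i}$ and $Z_i'=Z_i^{-\sigma_i}$. Condition on all the $Z_i^\pm$. The function

$$h_i(\sigma)=p_i(Z_i^+)-p_i(Z_i^-)$$

has degree at most $d$ and does not involve $\sigma_i$. Moreover $M=\sum_i\sigma_ih_i$ and $\tilde V=|h|^2$. Unconditionally, $E|h|^2\le64n$, because $EV(p)\le EV(\psi)\le32$.

Apply Lemma 1.a.3 with radius $3r$, average over the $Z_i^\pm$, and use Markov's inequality. Since $2^{-\ell}\le n^{-3}$, the probability (1.A.11) is at most $C\sqrt{d\ell}\,(\log n)/\Lambda$ for every $r\ge1$.

Choose $\Lambda=t\sqrt{d\ell}\,\log^2n$, which is at most $C\varepsilon\sqrt n$. Take a union over $r=2^j$ for $0\le j\le\lceil\log_2n\rceil$, and note that $\Pr\{nV(p)>n^2\}\le32/t$. Outside an event of probability $C/t$, the smallest such $r$ with $r^2\ge nV(p)$ gives

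$$|N(p)|\le\frac{3\Lambda}n\big(1+2\sqrt{nV(p)}\big)\le C\varepsilon\{n^{-1/2}+V(p)^{1/2}\}.$$

Now use $V(p)^{1/2}\le V(\psi)^{1/2}+V(q)^{1/2}$, together with (1.A.10) and $n^{-1/2}\le\varepsilon$. $\square$

**Proof of Corollary 1.a.4 and Theorem 1.A.1.** The differences $\hat b-b$ and $\hat D-D$ equal $N(\psi)$ for $\psi_i=(y-\hat g^{(i)})u_i$ and $\psi_i=u_i^2$, respectively. Both families have $|\psi_i|\le4$ and $V(\psi)\le4S$. Expanding them in the five families that define $W$ gives $W_\psi\le6W$, by Cauchy–Schwarz. Thus, with probability at least $1-C/t$,

$$e\le C(\varepsilon S^{1/2}+\varepsilon^2). \tag{1.A.12}$$

Lemma 1.a.1 now gives the theorem, after rescaling $t$ by a constant.

For the corollary, $|\hat D^{1/2}-D^{1/2}|\le\min(S^{1/2},e/S^{1/2})\le C\varepsilon$. It follows that $S^{1/2}\le2\hat D^{1/2}+C\varepsilon$, which we substitute into (1.A.12). $\square$

**Proof of Lemma 1.a.5.** Each of the five families has the form $\psi_i=E_{I,I'}(v\mid i\notin U\cup U')$. Here $I$ and $I'$ are independent resamples, $|v|\le1$, and $v$ uses only the observations in $U\cup U'$. Put $\rho_1=\rho_0(2-\rho_0)<1$. Conditioning on $U$ and then expanding the product gives

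$$\Pr(A\subseteq U\cup U')\le E\prod_{j\in A}\big(\rho_0+(1-\rho_0)1\{j\in U\}\big)\le\rho_1^{|A|}.$$

The Hoeffding term $v_A$ vanishes unless $A\subseteq U\cup U'$. By Cauchy–Schwarz,

$$\psi_{i,A}^2\le\frac{\rho_1^{|A|}}{(1-\rho_0)^2}\,E_{I,I'}(v_A^2\mid i\notin U\cup U').$$

For fixed resamples, $\sum_AE\,Pv_A^2\le1$. Hence $W(k)\le5\rho_1^k/(1-\rho_0)^2$. This is below $n^{-2}$ for $k\ge C\log n$, which proves the bound on $r_n$.

For the second claim, fix $x$ and the data, and put $c_i=\operatorname{Cov}_I(a_I,1\{i\in U\})$. Then $\hat g^{(i)}-\hat g=-c_i/(1-\rho)$. The indicators have variances at most $1/4$ and nonpositive covariances, so

$$\operatorname{Var}\Big(\sum_{i\in U}c_i\Big)+\operatorname{Var}\Big(\sum_{i\in U}|c_i|\Big)\le\frac12\sum_ic_i^2 .$$

It follows that $\sum_ic_i^2=\operatorname{Cov}(a_I,\sum_{i\in U}c_i)\le(\frac12\sum_ic_i^2)^{1/2}$. Thus $\sum_ic_i^2\le1/2$. $\square$

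**Proof of Theorem 1.A.2.** Put $\varepsilon_n=r_n^{1/2}\log^{5/2}n$. Let $e^*$ and $S^*$ be computed with $f^*$ in place of each $\hat f^{(i)}$. Expanding by A4 gives

$$e\le e^*+\sum_{k\le p}|\hat\beta_k|\Big\{\big|N\big(\phi_k(y-\hat g^{(\cdot)})\big)\big|+2\big|N\big(\phi_k(f^*-\hat g^{(\cdot)})\big)\big|\Big\}+O_p(n^{-1}).$$

By Lemma 1.a.4, each $N$ here is $O_p(\varepsilon_n+\varepsilon_n^2)$. Since $n^{-1/2}\le\min(1,\varepsilon_n)$, we get $e\le e^*+O_p(\varepsilon_n^2)$. Also $(S^*)^{1/2}\le S^{1/2}+O_p(n^{-1/2})$. Applying (1.A.12) to $e^*$ therefore gives

$$e\le O_p(\varepsilon_n)S^{1/2}+O_p(\varepsilon_n^2).$$

Lemma 1.a.1, which needs no boundedness, yields $\Delta=O_p(\varepsilon_n^2)$.

By the triangle inequality, $|L(\lambda)^{1/2}-\|\hat\theta_\lambda-\theta\||\le\omega_n+O_p(n^{-1})$ uniformly in $\lambda$. This proves the first display. For (1.A.4), take $\lambda=0$ or $1$, and use $\|\hat f-\theta\|\le\delta_n+O_p(n^{-1/2})$ and Lemma 1.a.5. $\square$

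### Appendix 1b

Throughout, $X$ and $Y$ are independent uniform signs, so $\theta=0$. Put $T=\sum_iY_i$. When $\hat f=0$ and the $\hat g^{(i)}$ are constant in $x$, we have $\hat D=D$ and

$$1-\hat\lambda^P=\min(1,B_+/D),\qquad \Delta=(1-\hat\lambda^P)^2D,\qquad B=\frac1n\sum_iY_i\hat g^{(i)}. \tag{1.B.1}$$

**Proof of Theorem 1.B.1.** In the second case take $\hat g\equiv1$. Then $\Delta=(T_+/n)^2$, and the central limit theorem gives the claim.

In the first case we use an oscillating fit, in the spirit of examples of Kearns and Ron (1999) and Bellec and Zhang (2021). Let $k$ attain the inner maximum in $r_n(w)$, so that $k>\log n$. Set

$$s=\tfrac1{10}\sqrt{k/n},\qquad a=\min\{s,\tfrac1{10}\sqrt{w(k)}\},\qquad \mu=2\sqrt{as}.$$

Then $as=r_n(w)/100$ and $2a\le\mu\le1/5$. Define

$$\hat g=\mu+a\sin(sT),\qquad \hat g^{(i)}=\mu+a\sin\{s(T-Y_i)\}.$$

All these fits lie in $[\mu/2,3\mu/2]$. Hence $as\le D\le9as$ and $|\hat g^{(i)}-\hat g|\le as\le\hat g^2$.

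To bound $W$, write

$$\exp\{\mathrm is(T-Y_i)\}=\prod_{j\ne i}(\cos s+\mathrm iY_j\sin s).$$

Its squared coefficients, grouped by order, form the $\mathrm{Bin}(n-1,\sin^2s)$ distribution. The nonconstant parts of $\hat g^{(i)}$ and its square involve only the frequencies $s$ and $2s$, with total amplitude at most $a$ in each case. Therefore

$$W(j)\le2a^2\Pr\{\mathrm{Bin}(n,4s^2)\ge j\}.$$

For $j\le k$ this is at most $w(k)\le w(j)$. For $j>k$ the probability is at most $(11ns^2/j)^j\le(0.11)^k\le n^{-2}$. Thus $W\le w$.

The addition formula for the sine gives

$$B=\{\mu+a\cos s\,\sin(sT)\}\,T/n-a\sin s\,\cos(sT).$$

On the event $\{T\ge0,\ \cos(sT)\le-1/10\}$ we have $B\ge as/11$. By (1.B.1), $1-\hat\lambda^P\ge1/99$ and $\Delta\ge c\,r_n(w)$.

It remains to bound the probability of this event. We have $E\cos(sT)=\cos^ns\le\exp(-k/200)$, which tends to zero uniformly in $w$. Also

$$E|\cos(sT)|\ge E\cos^2(sT)=\tfrac12(1+\cos^n2s)\ge\tfrac12 .$$

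The negative part of $\cos(sT)$ therefore has mean at least $1/4-o(1)$. Hence $\Pr\{\cos(sT)\le-1/10\}\ge1/8$ for large $n$. Symmetry of $T$ gives the probability $1/16$. $\square$

**Proof of Theorem 1.B.2.** Each fit below is affine in the responses and is then truncated to $[-1,1]$. In both parts $\kappa\le K_n/(n-1)$, and truncation can occur only if $\kappa|T-Y_i|>1/4$. By Hoeffding's inequality this event has probability at most $2n^{-12}$.

The untruncated fits and their products have order at most two and are bounded by $n$. Hence $W(3)\le n^{-2}$ and $r_n=n^{-1}\log n$ for every pair.

a) Put $\kappa=t^2/(n-1)$, $\hat f=0$ and $\hat g^{(i)}=-\kappa(T-Y_i)$. By the local limit theorem, the event

$$\sqrt n/(4t)\le|T|\le\sqrt n/(2t)$$

has probability at least $c/t$. On this event no truncation occurs, and

$$B=\kappa(1-T^2/n)\ge3\kappa/4,\qquad D=\kappa^2(T^2-2T^2/n+1)\asymp t^2/n .$$

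Formula (1.B.1) gives $\Delta\ge ct^2/n$.

b) Put $\kappa=K_n/(n-1)$. Take the three fits

$$0,\qquad -\tfrac12,\qquad \tfrac12+\sqrt\kappa\,x-\kappa(T-Y_i).$$

With probability tending to one, none is truncated. For weights $(\lambda_0,\lambda_1,\lambda_2)$ in the simplex, put $v=-\lambda_1/2+\lambda_2(\frac12-\kappa T)$. The $i$th residual is

$$(1-\lambda_2\kappa)Y_i-\lambda_2\sqrt\kappa\,X_i-v .$$

The sample means of $X$, $Y$ and $XY$ are $O_p(n^{-1/2})$. Since $\kappa\to0$ and $n\kappa\to\infty$, we have, uniformly in the weights,

$$\mathrm{PRESS}/n=1+\kappa(\lambda_2^2-2\lambda_2)+v^2+v\,O_p(n^{-1/2})+o_p(\kappa).$$

If $\lambda_2\le1/4$, this is at least $1-7\kappa/16-o_p(\kappa)$.

The choice $\lambda_2=1/3$, $\lambda_1=(1-2\kappa T)/3$ is feasible with probability tending to one, because $\kappa T=o_p(1)$. It has $v=0$ and gives the smaller value $1-5\kappa/9+o_p(\kappa)$.

Hence, with probability tending to one, every PRESS minimizer has $\lambda_2>1/4$. Since $x$ is orthogonal to constants, its test error is at least $\lambda_2^2\kappa\ge\kappa/16$. The first fit has test error zero, which completes the proof. $\square$
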